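\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{The Memory of Stochastically Perturbed Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much memory is created when a non-null chain on a finite
alphabet is contaminated, either by zeros or by an independent non-null
chain. If the continuity rates are summable, so is that of the observed
chain, at every noise level. Summable polynomial and stretched
exponential rates are preserved up to a constant factor. The same holds
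for all one-block factors of Gibbs measures on full shifts. Binary chains
contaminated by zeros show that this is sharp: no monotone non-summable
rate is preserved, and Berbee's condition is exactly the condition on the
tail of a monotone rate under which continuity always survives. Finally,
for rates of order $k^{-\gamma}$, $\gamma>1$, and an unknown noise level
at most $\eps\le1/2$, a version of the algorithm Context detects every
node of depth $k$ whose oscillation exceeds a multiple of
$\min\{1,\eps k\}k^{-\gamma}$. Already for binary chains, no estimator
improves on this order uniformly over the class.
\end{abstract}

\section{Introduction}

The aim of this paper is to determine how much memory noise can add to a
chain, and what this implies for a question of Collet, Galves and
Leonardi (2008): can the context tree of a variable length Markov chain
be recovered from a noisy sample?

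In these chains, which go back to Rissanen (1983), the law of the next
symbol is determined by a suffix of the past, called a \emph{context}.
The contexts form a tree, which may be unbounded. Collet, Galves and
Leonardi considered random flips of a binary chain. Garcia and Moreira
(2013) considered two further regimes, in which each symbol is replaced,
with probability $\eps$, by a zero or by the current symbol of an
independent chain. Both papers assume non-nullness and a summable
continuity rate. They prove that the transition probabilities move by
$O(\eps)$, and deduce that a fixed truncation of the tree can be recovered
when $\eps$ is small.

A bound of order $\eps$ at all depths does not say how the spurious
dependence decays. It does not even say whether the observed chain still
has a summable continuity rate. The same question arises for factors of
Gibbs measures, where the estimates of Chazottes and Ugalde (2011), Redig
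and Wang (2010) and Kempton and Pollicott (2011) lose at least one power
of the depth.

Our main result is that there is no such loss. Summability passes to every
symbolwise function of a non-null chain, and so does a rate $k^{-\gamma}$
with $\gamma>1$. We then locate the limits of this result among monotone
rates. Every non-summable rate can be made worse by inserting zeros.
Continuity itself survives under Berbee's condition, as Johansson, \"Oberg
and Pollicott (2016) proved, and we show that it can be lost whenever that
condition fails.

These estimates also give the right threshold for the algorithm Context.
For rates $k^{-\gamma}$ with $\gamma>1$, the spurious oscillation at depth
$k$ is at most of order $\min\{1,\eps k\}k^{-\gamma}$, and this order is
optimal when only an upper bound on the noise level is known. A tree whose
internal nodes all have oscillations of order $k^{-\gamma}$ is then
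recovered down to a depth of order $1/\eps$. The earlier results reach a
depth of order at most $\eps^{-1/\gamma}$.

Section \ref{sec:def} fixes the definitions. Section \ref{sec:res}
describes the regimes and states the results, which are proved in Section
\ref{sec:proofs}. Section \ref{sec:comp} compares them with earlier work.

\section{Definitions}\label{sec:def}

Let $\A=\{0,\dots,N-1\}$. We write $x_m^n$ for the word $x_m\cdots x_n$
and $l(w)$ for the length of a word $w$. A \emph{past} is a sequence
$x=\cdots x_{-2}x_{-1}$, and $xw$ is the past obtained by appending $w$ to
$x$. For a function $F$ of the past and $k\ge0$, put
\[
\var_kF=\sup\{|F(xw)-F(x'w)|:\ l(w)=k,\ x,x'\text{ pasts}\}.
\]
A \emph{chain} $\mathbf X$ is a stationary process together with a kernel
$p_X(a|x)$, which is a version of the conditional law of $X_0$ given the
past. Every continuous kernel admits such a process. For a finite word $w$
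we write $\mu_X(w)$ for its probability and
$p_X(a|w)=\mu_X(wa)/\mu_X(w)$. The same notation is used on other finite
alphabets.

\begin{definition}
A \emph{rate} is a nonincreasing sequence $(\beta_k)_{k\ge0}$ of real
numbers tending to zero. We put $\|\beta\|=\sum_k\beta_k$. The chain
$\mathbf X$ \emph{has rate} $(\beta_k)$ if
\begin{description}
\item[(1)] it is non-null, that is, $\alpha_X:=\inf_{a,x}p_X(a|x)>0$;
\item[(2)] $\var_k\log p_X(a|\cdot)\le\beta_k$ for all $a$ and $k$.
\end{description}
\end{definition}

Having a summable rate is equivalent to the non-nullness and summability
hypotheses of Garcia and Moreira (2013). By (2), every set $E$ of symbols
satisfies
\begin{equation}\label{eq:tv}
\var_k\,p_X(E|\cdot)\le1-e^{-\beta_k}\le\beta_k .
\end{equation}
To each rate we attach sequences $(u_k)$ and $(t_k)$, with $u_0=t_0=1$,
defined by
\begin{equation}\label{eq:ut}
u_k=e^{-(\beta_0+\dots+\beta_{k-1})},\qquad
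\sum_{m=0}^ku_mt_{k-m}=1\quad(k\ge0).
\end{equation}
\emph{Berbee's condition} is $\sum_ku_k=\infty$. It is not affected by
changing finitely many terms of the rate.

We cannot assume that the observed process has a continuous kernel, so we
measure its memory with finite words.

\begin{definition}
For a stationary process $\mathbf Z$ giving positive probability to all
words, let
\[
\Gamma_k(\mathbf Z)=\sup\{|p_Z(a|sw)-p_Z(a|s'w)|:\ a\in\A,\ l(w)=k,\
s,s'\text{ finite words}\}.
\]
\end{definition}

The process has a continuous kernel if and only if
$\Gamma_k(\mathbf Z)\to0$, and then
$\Gamma_k(\mathbf Z)=\max_a\var_kp_Z(a|\cdot)$. Indeed, $p_Z(a|sw)$ is an
average of any kernel of $\mathbf Z$ over pasts ending in $w$. Conversely,
if $\Gamma_k(\mathbf Z)\to0$, then $p_Z(a|z_{-n}^{-1})$ converges
uniformly in $z$, and the limit is a kernel of $\mathbf Z$ by martingale
convergence.

\begin{definition}
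For a chain with a continuous kernel, the \emph{oscillation} at a word $w$
is
\[
O_X(w)=\max_a\sup_{x,x'}|p_X(a|xw)-p_X(a|x'w)|.
\]
The \emph{internal nodes} of the context tree are the elements of
$\mathcal I_X=\{w:O_X(w)>0\}$. A finite \emph{context} is a word outside
$\mathcal I_X$ whose proper suffixes all belong to $\mathcal I_X$.
\end{definition}

The set $\mathcal I_X$ is closed under taking suffixes. Knowing the
context tree truncated at level $K$ is the same as knowing
$\mathcal I_X|_K=\{w\in\mathcal I_X:l(w)<K\}$.

\paragraph{Algorithm Context}
We adapt the estimator of Galves and Leonardi (2008) so that its threshold
depends on the depth. Let $N_n(w)$ count the occurrences of $w$ in
$Z_1,\dots,Z_n$, and fix $K\le d<n$. For $l(s)=d$ put
$\hat p_n(a|s)=N_n(sa)/\sum_bN_n(sb)$, with the value $1/N$ if the
denominator vanishes. For $l(w)<K$ put
\[
\Delta_n(w)=\max_a\ \max_{l(s)=l(s')=d-l(w)}
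|\hat p_n(a|sw)-\hat p_n(a|s'w)|.
\]

\begin{definition}\label{def:est}
Given thresholds $(\delta_k)$, the estimator $\hat{\mathcal I}_n$ consists
of the words $w$ with $l(w)<K$ and $\Delta_n(w)>\delta_{l(w)}$, together
with their suffixes.
\end{definition}

\section{Contamination Regimes and Results}\label{sec:res}

Let $\mathbf X$ be a chain on $\A$ and $\mathbf Y$ a chain on a nonempty
subset of $\A$, each non-null on its own alphabet. Let $\boldsymbol\xi$ be
an i.i.d.\ binary sequence with $\PP(\xi_t=0)=\eps\in(0,1)$. The three
processes are independent, and we observe
\begin{equation}\label{eq:model}
Z_t=\begin{cases}X_t,&\text{if }\xi_t=1,\\ Y_t,&\text{if }\xi_t=0.
\end{cases}
\end{equation}
This is the \emph{process contamination} of Garcia and Moreira (2013).
Their \emph{zero inflated contamination} is the case $\A=\{0,1\}$,
$\mathbf Y\equiv0$, in which $\mathbf Y$ has rate zero.

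In both regimes $Z_t$ is a function of $V_t=(X_t,Y_t,\xi_t)$. The kernel
of $\mathbf V$ is a product. Hence the sum of a rate of $\mathbf X$ and a
rate of $\mathbf Y$ is a rate of $\mathbf V$, whatever the value of
$\eps$.

\subsection{Symbolwise functions of a chain}

Let $\pi$ map a finite alphabet $\B$ onto $\A$. The next results cover
(\ref{eq:model}). After adjoining an i.i.d.\ coordinate, they also cover
every memoryless channel.

\begin{theorem}\label{th:main}
If $\mathbf V$ is a chain on $\B$ with rate $(\beta_k)$ and
$Z_t=\pi(V_t)$, then
\[
\Gamma_k(\mathbf Z)\le t_{k+1}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

The bound does not involve the alphabets, the map $\pi$ or the
non-nullness constant.

\begin{corollary}\label{cor:rates}
In the setting of Theorem \ref{th:main}, put $\rho=1-e^{-\|\beta\|}$.
\begin{description}
\item[(1)] If $\|\beta\|<\infty$, then
$\sum_k\Gamma_k(\mathbf Z)\le e^{\|\beta\|}-1$, and $\mathbf Z$ has a
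summable rate. If $\sum_kk^r\beta_k<\infty$ for some $r>0$, then
$\sum_kk^r\Gamma_k(\mathbf Z)<\infty$.
\item[(2)] If $\beta_k=L(k+1)^{-\gamma}$ with $\gamma>1$, then
$\Gamma_k(\mathbf Z)\le\beta_k\sum_{j\ge1}j^{\gamma+1}\rho^{j-1}$.
\item[(3)] If $(\beta_k)$ is positive and summable,
$\beta_{k+1}/\beta_k\to1$ and
$\beta_k^{-1}\sum_{m=0}^k\beta_m\beta_{k-m}\to2\|\beta\|$, then
$\Gamma_k(\mathbf Z)=O(\beta_k)$. This includes
$\beta_k=Le^{-ck^{\gamma}}$ with $c>0$ and $0<\gamma<1$.
\item[(4)] For every rate, $\Gamma_k(\mathbf Z)\le(u_0+\dots+u_k)^{-1}$.
In particular, $\mathbf Z$ has a continuous kernel under Berbee's
condition.
\end{description}
All these estimates hold with $t_{k+1}$ in place of $\Gamma_k(\mathbf Z)$.
\end{corollary}

The proof never uses the normalization of the kernel. Recall that a
stationary measure $\mu$ is \emph{Gibbs} for a function $\varphi$ of the
past if, for some constant $P$, the quantity
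$\log\mu(v_1^n)-\sum_{i=1}^n\varphi(\omega v_1^i)+nP$ is bounded uniformly
in $n$, in the word $v_1^n$ and in the past $\omega$.

\begin{corollary}\label{cor:gibbs}
Let $\mu$ be a Gibbs measure on $\B^{\mathbb Z}$ for $\varphi$, where
$\var_{k+1}\varphi\le\beta_k$ for a summable rate. Then its image under
$\pi$ is Gibbs for a function $\psi$ with $\var_{k+1}\psi=O(t_{k+1})$. In
particular, the class of Gibbs measures with summable variations on full
shifts is closed under one-block factors.
\end{corollary}

\subsection{Zero inflated contamination}

The simplest regime already shows that neither summability nor Berbee's
condition can be weakened. In this subsection $\A=\{0,1\}$ and
$Z_t=X_t\xi_t$.

\begin{theorem}\label{th:loss}
For every rate with $\|\beta\|=\infty$ there is a binary chain $\mathbf X$
with that rate such that, for every $\eps\in(0,1)$,
\[
\limsup_{k\to\infty}\Gamma_k(\mathbf Z)/\beta_k=\infty .
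\]
\end{theorem}

\begin{theorem}\label{th:berbee}
Let $(\beta_k)$ be a rate with $\sum_ku_k<\infty$, and let $\eps\in(0,1)$.
There is a non-null binary chain $\mathbf X$ with
$\var_k\log p_X(a|\cdot)\le\beta_k$ for all $a$ and all $k\ge4$, such that
\[
\Gamma_k(\mathbf Z)\ge(1-\eps)/5\qquad\text{for all }k .
\]
Thus $\mathbf Z$ has no continuous kernel.
\end{theorem}

For example, a bound $c/k$ on the variations of $\log p_X$, valid for
large $k$, guarantees continuity after the insertion of zeros if and only
if $c\le1$.

\subsection{Process contamination}

We return to (\ref{eq:model}), with $\mathbf Y\equiv0$ allowed, and
compare the two kernels depth by depth. Fix $\alpha>0$, $L>0$ and
$\gamma>1$. Call the pair $(\mathbf X,\mathbf Y)$ \emph{admissible} if
$\alpha_X\ge\alpha$ and both chains have rate $L(k+1)^{-\gamma}$. Put
\[
r_k(\eps)=\min\{1,\eps(k+1)\}\,(k+1)^{-\gamma}.
\]

\begin{theorem}\label{th:compare}
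Let $\eps\le1/2$. Suppose that $\mathbf X$ and $\mathbf Y$ have summable
rates, with sum $(\beta_k)$, and put
$\tau_m=\sum_{j\ge\lfloor m/2\rfloor}\beta_j$. There is a constant $C$,
depending only on $N$, $\alpha_X$ and $\|\beta\|$, such that for every $a$
the function $f_a=p_Z(a|\cdot)-p_X(a|\cdot)$ satisfies
\begin{equation}\label{eq:multi}
\sup|f_a|\le C\eps,\qquad
\var_kf_a\le C\eps\sum_{m=0}^kt_{k-m}\tau_m\quad(k\ge0).
\end{equation}
Moreover, there is $c_1=c_1(N,\alpha,L,\gamma)\ge1$ such that, for all
admissible pairs,
\begin{equation}\label{eq:poly}
\Gamma_k(\mathbf Z)\le c_1(k+1)^{-\gamma},\qquad
|O_Z(w)-O_X(w)|\le c_1r_{l(w)}(\eps).
\end{equation}
\end{theorem}

\begin{theorem}\label{th:est}
Fix $\eps\le1/2$ and $K\ge1$. In Definition \ref{def:est} take
$\delta_k=2c_1r_k(\eps)$ and any $d\ge K$ with
$(d+1)^{-\gamma}\le r_K(\eps)/4$. For every admissible pair, every noise
level in $(0,\eps]$ and every $n>2d$, the inclusions
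\[
\{w:\ l(w)<K,\ O_X(w)>2\delta_{l(w)}\}\ \subset\ \hat{\mathcal I}_n\
\subset\ \mathcal I_X|_K
\]
hold with probability at least $1-c_2e^{-c_3n}$, where
\[
c_2=2N^{d+1},\qquad
c_3=\frac{r_K(\eps)^2(\alpha/2)^{2d+2}}{1152\,(d+1)^2e^{4L\zeta(\gamma)}},
\qquad\zeta(\gamma)=\sum_{j\ge1}j^{-\gamma}.
\]
\end{theorem}

\begin{corollary}\label{cor:depth}
In Theorem \ref{th:est}, suppose that $O_X(w)\ge c\,(l(w)+1)^{-\gamma}$
for all $w\in\mathcal I_X$, and that $K<c/(4c_1\eps)$. Then, almost
surely, $\hat{\mathcal I}_n=\mathcal I_X|_K$ for all large $n$.
\end{corollary}

An example is the renewal chain with $p_X(1|x10^k)=1/2+c(k+1)^{-\gamma}$,
for small $c$, whose tree is unbounded. Our last result shows that the
thresholds have the right order at every depth and every noise level.

\begin{theorem}\label{th:lower}
Let $N=2$ and $\alpha\le1/3$, and let $\mathbf Y$ be either identically
zero or a sequence of fair coin tosses. There is $c_4=c_4(L,\gamma)>0$
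with the following property. For every $\eps\le1/2$ and $k\ge1$ there are
admissible pairs $(\mathbf X,\mathbf Y)$, $(\mathbf X',\mathbf Y)$ and a
level $\eps'\in[7\eps/8,\eps)$ such that
\[
O_X(0^k)=0,\qquad O_{X'}(0^k)\ge c_4r_k(\eps),
\]
while $\mathbf X$ contaminated at level $\eps$ and $\mathbf X'$
contaminated at level $\eps'$ have the same law.
\end{theorem}

\paragraph{Robustness}
The estimator uses only $\alpha$, $L$, $\gamma$ and an upper bound on the
noise level. It needs no other information about the contaminant. By
Theorem \ref{th:lower}, a procedure that detects all nodes of oscillation
at least $c_4r_k(\eps)$ must also report false nodes for some admissible
pair, even if it is given the entire law of $\mathbf Z$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:main}}

Given the observations, the hidden symbols follow a Gibbs distribution
with unnormalized weights. Normalizing them would replace $\beta_k$ by the
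tail $\sum_{j\ge k}\beta_j$, and so cost one power of $k$. The following
two lemmas avoid this step. In both, $(\beta_k)$ is a rate and $\varphi$
is a function of pasts over $\B$ with $\var_{k+1}\varphi\le\beta_k$ for
all $k\ge0$.

\begin{lemma}\label{lem:dec}
We can write $\varphi=\sum_{\ell\ge0}\varphi_\ell$, where $\varphi_\ell$
depends only on the last $\ell+1$ symbols and
$0\le\varphi_\ell\le\beta_{\ell-1}-\beta_\ell$ for $\ell\ge1$.
\end{lemma}

\begin{proof}
Let $M_\ell(x)$ be the supremum of $\varphi$ over the pasts that share the
last $\ell+1$ symbols of $x$. Put $a_0=M_0-\beta_0$ and
$a_\ell=\max\{a_{\ell-1},M_\ell-\beta_\ell\}$. By induction,
$a_\ell\le\varphi\le M_\ell\le a_\ell+\beta_\ell$, so $a_\ell\to\varphi$.
Since $M_\ell\le M_{\ell-1}\le a_{\ell-1}+\beta_{\ell-1}$, we have
$0\le a_\ell-a_{\ell-1}\le\beta_{\ell-1}-\beta_\ell$. Take $\varphi_0=a_0$
and $\varphi_\ell=a_\ell-a_{\ell-1}$.
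\end{proof}

Given nonempty sets $B_1,\dots,B_n\subset\B$ and a past $\omega$, let
$P^\omega$ be the probability on $B_1\times\dots\times B_n$ proportional
to $\exp\sum_{i=1}^n\varphi(\omega v_1^i)$. For a function $F$ of the
past, write $E^\omega F=\sum_vP^\omega(v)F(\omega v)$.

\begin{lemma}\label{lem:cut}
The sequence $(t_k)$ is nonnegative and nonincreasing. For all $n\ge0$,
all pasts $\omega,\omega'$ and all bounded $F$,
\[
|E^\omega F-E^{\omega'}F|\le\sum_{m=0}^nu_m\,t_{n-m}\,\var_mF .
\]
\end{lemma}

\begin{proof}
Call a pair $e=(s,i)$ with $0\le s<i\le n$ a \emph{link}. Define
\begin{align*}
\phi_e(v)&=\varphi_{i-s}(v_s^i),&
\lambda_e&=\beta_{i-s-1}-\beta_{i-s},&&\text{if }s\ge1,\\
\phi_e(v)&=\textstyle\sum_{\ell\ge i}\varphi_\ell(\omega v_1^i),&
\lambda_e&=\beta_{i-1},&&\text{if }s=0.
\end{align*}
Then $0\le\phi_e\le\lambda_e$, and only the links with $s=0$ involve
$\omega$. Also,
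\begin{equation}\label{eq:cap}
\sum_{s=0}^c\lambda_{(s,i)}=\beta_{i-c-1}\qquad(0\le c<i).
\end{equation}
Attach a variable $\sigma_e\in\{0,1\}$ to each link, and give $(v,\sigma)$
the law proportional to
\begin{equation}\label{eq:joint}
\prod_{i=1}^n\exp\varphi_0(v_i)\prod_{e:\,\sigma_e=1}(\exp\phi_e(v)-1).
\end{equation}
The marginal of $v$ is $P^\omega$. Given $v$, the $\sigma_e$ are
independent, and $\sigma_e=1$ with probability $1-\exp(-\phi_e(v))$.
Hence, given the values of any other link variables, the probability that
$\sigma_e=1$ is at most $1-\exp(-\lambda_e)$.

List the links in order of increasing $s$, and let $U_e$ be independent
uniform variables on $[0,1]$. Successively set $\sigma_e=1$ if $U_e$ is
less than the conditional probability of this event given the earlier link
variables. Then draw $v$ from its conditional law given $\sigma$, using
fresh randomness. Construct $(v',\sigma')$ for the past $\omega'$ from the
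same $U_e$. Call $e$ \emph{open} if $U_e<1-\exp(-\lambda_e)$. If $e$ is
not open, then $\sigma_e=\sigma'_e=0$.

Call $c\in\{0,\dots,n\}$ a \emph{cut} if no link with $s\le c<i$ is open.
The point $n$ is always a cut. Let $S$ be the smallest cut. The event
$\{S=c\}$ is determined by the $U_e$ with $s\le c$. Given these uniforms,
$(v,\sigma)$ has the law (\ref{eq:joint}) conditioned on the $\sigma_e$
with $s\le c$. On $\{S=c\}$, those with $i>c$ all vanish. Summing over the
remaining link variables, we find that the conditional law of $v_{c+1}^n$
is proportional to
\[
\exp\Big\{\sum_{i>c}\varphi_0(v_i)+\sum_{c<s<i\le n}\varphi_{i-s}(v_s^i)
\Big\}.
\]
This expression does not involve $\omega$, so it also gives the
conditional law of the last $n-c$ symbols of $v'$. Therefore
\[
|E^\omega F-E^{\omega'}F|\le\sum_{c=0}^n\PP(S=c)\var_{n-c}F .
\]

It remains to find the law of $S$. Let $\tilde t_n$ be the probability
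that $S=n$ in the system of size $n$. The event that $c$ is a cut depends
only on the links with $i>c$, and by (\ref{eq:cap}) it has probability
$u_{n-c}$. On this event, a point $c'<c$ is a cut if and only if it is a
cut for the links with $i\le c$. By independence,
$\PP(S=c)=u_{n-c}\tilde t_c$. These probabilities add up to one for every
$n$, so $\tilde t=t$ by (\ref{eq:ut}).

Finally, merge the links $(0,i)$ and $(1,i)$ for each $i\ge2$. By
(\ref{eq:cap}) this gives a shifted copy of the system of size $n-1$. So
$t_{n-1}$ is the probability that none of $1,\dots,n-1$ is a cut, and
$t_n\le t_{n-1}$.
\end{proof}

Subtracting two consecutive identities in (\ref{eq:ut}) gives
\begin{equation}\label{eq:renewal}
t_{k+1}=\sum_{m=0}^k(u_m-u_{m+1})\,t_{k-m}
=\sum_{m=0}^ku_m\,t_{k-m}\,(1-e^{-\beta_m}).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
Fix a symbol $a$ and a word $w$ of length $k$. Take
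\[
\varphi(xb)=\log p_V(b|x),\qquad B_i=\pi^{-1}(w_i),\qquad
F=p_V(\pi^{-1}(a)|\cdot).
\]
Then $E^\omega F$ is the probability that $Z_0=a$, given that
$V_{-\infty}^{-k-1}=\omega$ and $Z_{-k}^{-1}=w$. By Lemma \ref{lem:cut},
(\ref{eq:tv}) and (\ref{eq:renewal}), all these numbers lie in one
interval of length $t_{k+1}$. For every finite word $s$, the number
$p_Z(a|sw)$ is an average of them.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:rates}]
Since $(t_k)$ is nonincreasing, (\ref{eq:ut}) gives
$t_{k+1}(u_0+\dots+u_k)\le1$, which is (4).

Assume from now on that $\|\beta\|<\infty$. Since
$u_m\ge e^{-\|\beta\|}$, (\ref{eq:ut}) gives
$\sum_{k\ge0}t_k\le e^{\|\beta\|}$. Also $p_Z\ge\alpha_V$, so
$t_{k+1}/\alpha_V$ is a rate of $\mathbf Z$. This proves the first part of
(1).

Put $g_m=u_{m-1}-u_m$ for $m\ge1$. Then $g_m\le\beta_{m-1}$ and
$\sum_mg_m=\rho<1$. Iterating (\ref{eq:renewal}),
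\[
t_n=\sum_{j\ge1}\ \sum_{m_1+\dots+m_j=n}g_{m_1}\cdots g_{m_j}
\qquad(n\ge1).
\]
In each term some $m_i$ is at least $n/j$. Hence
\[
\sum_{n\ge1}n^rt_n\le\sum_{j\ge1}j^{r+1}\rho^{j-1}\sum_{m\ge1}m^rg_m,
\qquad
t_n\le\sum_{j\ge1}j\rho^{j-1}\sup_{m\ge n/j}g_m .
\]
The first inequality completes (1). The second gives (2), because there
$g_m\le Lm^{-\gamma}$.

For (3) we use a standard argument for subexponential sequences; compare
Chover, Ney and Wainger (1973). Choose $J$ and $\rho'$ with
$\rho+2\sum_{m\ge J}\beta_m<\rho'<1$, and put
$M_k=\max_{j\le k}t_{j+1}/\beta_j$. In (\ref{eq:renewal}), the terms with
$m\ge k-J$ add up to at most $(J+1)\beta_{k-J}$. The others add up to at
most
\[
M_{k-1}\Big(\sum_{m<J}g_{m+1}\beta_{k-1-m}
+\sum_{m=J}^{k-1-J}\beta_m\beta_{k-1-m}\Big).
\]
By the hypotheses, the bracket is at most $\rho'\beta_k$ for large $k$.
Thus $t_{k+1}/\beta_k\le J+2+\rho'M_{k-1}$ for large $k$, and $(M_k)$ is
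bounded.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:gibbs}]
Fix a past $\omega_0$ and put
\[
\Xi(w)=\sum_{v:\,\pi(v)=w}\exp\sum_{i=1}^{l(w)}\varphi(\omega_0v_1^i),
\qquad F_a(x)=\sum_{b:\,\pi(b)=a}e^{\varphi(xb)}.
\]
The function $F_a$ is bounded above and away from zero, and
$\var_mF_a\le(1-e^{-\beta_m})\sup F_a$. Let $l(w)=k$ and
$B_i=\pi^{-1}(w_i)$. For every finite word $s$, the ratio
$\Xi(swa)/\Xi(sw)$ is an average of numbers $E^\omega F_a$. By Lemma
\ref{lem:cut} and (\ref{eq:renewal}), its logarithm varies by at most
$Ct_{k+1}$ as $s$ varies. Therefore
\[
\psi(za)=\lim_{n\to\infty}\log\frac{\Xi(z_{-n}^{-1}a)}{\Xi(z_{-n}^{-1})}
\]
exists, and $\var_{k+1}\psi\le Ct_{k+1}$. Taking $s$ empty and
telescoping, we get
$|\log\Xi(w_1^n)-\sum_{i=1}^n\psi(zw_1^i)|\le C\sum_kt_k<\infty$ for every
past $z$. By the Gibbs property of $\mu$, the image measure of $w_1^n$ is
within a constant factor of $e^{-nP}\Xi(w_1^n)$.
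\end{proof}

\subsection{Proof of Theorem \ref{th:loss}}

We arrange for one remote symbol to act on hidden symbols at many scales,
all of which enter the next prediction.

Put $b_m=\beta_{2^m}-\beta_{2^{m+1}}$ for $m\ge2$. Since
$\sum_{k\ge4}\beta_k\le\sum_{m\ge2}2^m\beta_{2^m}\le2\sum_{m\ge2}2^mb_m$,
the last series diverges. Set $k_1=0$. For $M\ge2$ choose multiples $k_M$
of $4$ with
\[
k_M>k_{M-1}+2^M,\qquad2^M\beta_{k_M}\le1 .
\]
The numbers $D_{M,m}=k_M+1-2^m$, $2\le m\le M$, are distinct and congruent
to $1$ modulo $4$. Let $H_M(x)=1$ if $x_{-j}=x_{-j-D_{M,m}}=0$ for some
$2\le m\le M$ and some odd $j$ with $0<j<2^{m-1}$. Otherwise let
$H_M(x)=0$. Define
\[
F(x)=(1-x_{-1})\sum_{m\ge2}b_m(1-x_{-2^m}),\qquad
H(x)=\sup_{M\ge2}\beta_{k_M}H_M(x),
\]
\[
p_X(1|x)=\tfrac12+\kappa F(x)+\kappa H(x),\qquad
\kappa=\frac1{8(1+\beta_0)} .
\]
We have $\var_kF\le\beta_k$. Since $H_M$ depends only on the last $k_M$
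symbols, we also have $\var_kH\le\beta_k$. Both transition probabilities
are at least $1/4$, so the variations of their logarithms are at most
$8\kappa\beta_k\le\beta_k$. Let $\mathbf X$ be any chain with this kernel.

Fix $M$. Let $w$ be the word on the positions $-k_M,\dots,-1$ whose zeros
are exactly at $-1$ and at $-2^m$, $2\le m\le M$. We compare
$p_Z(1|1^r0w)$ with $p_Z(1|1^r1w)$ as $r\to\infty$. An observed one is a
true one, and $p_X$ is continuous. So the limits can be computed with
$X_i=1$ for all $i<-k_M-1$.

The possible zeros of $\mathbf X$ are the \emph{remote} one at $-k_M-1$,
the \emph{middle} ones at $-2^m$, and the \emph{last} one at $-1$. Modulo
$4$, the distance between two of them is $1$ for a remote--middle pair,
$3$ for a middle--last pair, and $0$ otherwise. The function $F$ needs a
pair of zeros at distance $3$ modulo $4$, so it vanishes at all times
before $0$. The function $H$ needs a remote--middle pair. For the middle
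zero at $-2^m$, it takes the value $\beta_{k_M}$ at the $2^{m-2}$ odd
times between $-2^m$ and $-2^{m-1}$, and at each of them a one is
observed. It vanishes at all other times up to and including $0$.

Let $I_{\rm r}$, $I_m$ and $I_{\rm l}$ indicate that $\mathbf X$ has a
zero at the remote, the $m$th middle and the last position. Given
$I_{\rm r}$ and the observations, the other indicators are therefore
independent. The mean of $I_{\rm l}$ is $1/(1+\eps)\ge1/2$. The mean of
$I_m$ is $1/(1+\eps)$ if $I_{\rm r}=0$. If $I_{\rm r}=1$, it is
$q_m/(q_m+\eps)$, where
\[
q_m=(1+2\kappa\beta_{k_M})^{2^{m-2}}\ge1+\kappa2^{m-1}\beta_{k_M}.
\]
Since $\kappa2^{m-1}\beta_{k_M}\le1$, the second mean exceeds the first by
at least $\eps\kappa2^{m-1}\beta_{k_M}/6$.

If a one is observed at the remote position, then $I_{\rm r}=0$. If a zero
is observed there, then $I_{\rm r}=1$ with conditional probability at
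least $1/2$, because every $q_m\ge1$. At time $0$ we have
$F=I_{\rm l}\sum_{m=2}^Mb_mI_m$. Consequently
\[
\Gamma_{k_M}(\mathbf Z)\ge\frac{\eps(1-\eps)\kappa^2}{48}\,
\beta_{k_M}\sum_{m=2}^M2^mb_m .
\]
Letting $M\to\infty$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{th:berbee}}

The observations $001001\cdots$ can come from $101101\cdots$ or from
$011011\cdots$. We construct a kernel for which the hidden chain, given
these observations, is unlikely ever to switch between the two.

Say that a symbol \emph{fits} if, together with the two symbols before it,
it forms a triple with exactly one zero. Let $R(x)\in\{2,3,\dots,\infty\}$
be $2$ plus the number of consecutive fitting symbols at the end of $x$.
If $R(x)\ge3$, the next symbol fits if and only if it equals $x_{-3}$. Put
$\beta_\infty=0$. For $\eta\in(0,1/2]$, to be chosen below, define
\[
p_X(1|x)=\eta\quad\text{if }R(x)\le3,\qquad
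p_X(x_{-3}|x)=\tfrac13e^{-\beta_{R(x)}}\quad\text{if }R(x)\ge4 .
\]
This kernel is non-null. If two pasts share their last $k\ge4$ symbols,
their values of $R$ are either equal or both at least $k$. The map
$b\mapsto\log(1-e^{-b}/3)$ is $1$-Lipschitz on $[0,\infty)$. Hence
$\var_k\log p_X(a|\cdot)\le\beta_k$ for $k\ge4$. Let $\mathbf X$ be any
chain with this kernel.

We shall observe a one followed by \emph{blocks}, by which we mean words
of length three that end in $1$. The hidden symbols then form blocks too.
Write $|h|$ for the number of ones in $h$. A hidden block $h$ produces the
observed block $c$ with probability $(1-\eps)^{|c|}\eps^{|h|-|c|}$ if
$h\ge c$ coordinatewise, and with probability zero otherwise. To a hidden
block $h$ following a past $x$ that ends in $1$, we give the
\emph{weight}
\[
27\,\eps^{|h|-2}\,p_X(h_1|x)\,p_X(h_2|xh_1)\,p_X(h_3|xh_1h_2).
\]
The weight of a string of blocks is the product of the weights of its
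blocks. Up to a factor depending only on the observations, this is the
joint probability, given $x$, of the string and of any observed blocks
compatible with it.

Call a block \emph{regular} if its three symbols fit, and a \emph{break}
otherwise. After a given past there is at most one regular block. It is
$101$ or $011$, and consecutive regular blocks are equal. When
$R(x)=r\ge4$, a regular block has weight
\begin{equation}\label{eq:regular}
\exp(-\beta_r-\beta_{r+1}-\beta_{r+2})\le1 .
\end{equation}

\begin{lemma}\label{lem:break}
For $\eta$ small enough there are numbers $e_j$ and $G_j$, $j\ge1$, with
$\sum_je_j\le1/100$ and $\sum_jG_j\le1/99$, such that the following holds
after every past ending in $1$. The strings made of a break and $j-1$
regular blocks have total weight at most $e_j$. The strings of $j$ blocks
that begin with a break have total weight at most $G_j$.
\end{lemma}

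\begin{proof}
Consider a block $ab1$. If $b$ fits, then $1ab$ has exactly one zero, so
the final $1$ fits too. Thus in a break $a$ or $b$ fails to fit, and
$R\le3$ just before the final $1$. With $\Lambda=27/\eps$, each of the at
most four breaks therefore has weight at most $\eta\Lambda$.

After a break, $R\le4$. The next regular block has weight at most
$\Lambda$ and leaves $5\le R\le7$. By (\ref{eq:regular}) and the
monotonicity of the rate, we may take
\[
e_j=4\eta\Lambda^2u_{3j+1}/u_7 .
\]
Since $\sum_ku_k<\infty$, we have $\sum_je_j\le1/100$ for small $\eta$.
Splitting a string before each break, we may take for $G_j$ the sum of
$e_{j_1}\cdots e_{j_i}$ over all compositions $j=j_1+\dots+j_i$. Then
$\sum_jG_j\le1/99$.
\end{proof}

\begin{lemma}\label{lem:phase}
For every $b\in\{101,011\}$ and $m\ge1$ there is $n$ such that, given the
observed word $1\,b^n(001)^m$, the last $m+1$ hidden blocks are regular
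and equal to $b$ with probability at least $19/20$.
\end{lemma}

\begin{proof}
Let $T_n$ be the total weight of the strings of $n$ hidden blocks
compatible with $b^n$, integrated against the stationary law over the
pasts ending in $1$. The hidden string $b^n$ alone shows, by
(\ref{eq:regular}) and $\beta_k\to0$, that $T_n\ge e^{-o(n)}$.

Choose $J\ge2$ with $e^{-3m\beta_{3J}}\ge3/4$. The sequence $2^{n/J}T_n$
tends to infinity, so at some $n>J$ it is at least as large as all its
earlier terms. For this $n$,
\[
T_{n-j}\le2T_n\qquad(1\le j\le J).
\]
Decomposing at the last break, the strings with a break among their last
$J$ blocks contribute at most $\sum_{j\le J}T_{n-j}e_j\le T_n/50$ to
$T_n$. Every other string ends in $b$ with $R\ge3J$. It can be continued
by $m$ copies of $b$, of weight at least $3/4$. The total weight of the
strings compatible with $b^n(001)^m$ is thus at least $T_n/2$.

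Now consider the strings with a break among their last $m+1$ blocks, and
decompose at the first such break. If it is block $n$, the weight is at
most $T_{n-1}G_{m+1}$. If it is block $n+i$ with $1\le i\le m$, then
$R\ge5$ after block $n$, and by (\ref{eq:regular}) the weight is at most
$T_nG_{m-i+1}$. The total is at most $2T_n/99$, so these strings have
conditional probability at most $4/99<1/20$.

In the remaining strings, block $n$ is regular and compatible with $b$, so
it equals $b$. The regular blocks that follow it equal $b$ as well.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:berbee}]
On the event in Lemma \ref{lem:phase}, the next hidden symbol is $1$ with
probability at most $1/3$ if $b=101$, and at least $2/3$ if $b=011$. The
two observed words share the suffix $(001)^m$. Hence
\[
\Gamma_{3m}(\mathbf Z)\ge(1-\eps)\Big(\frac13-\frac2{20}\Big)
\ge\frac{1-\eps}5 .
\]
Since $m$ is arbitrary and $\Gamma_k(\mathbf Z)$ is nonincreasing in $k$,
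the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:compare}}

Let $\mathbf V=(\mathbf X,\mathbf Y,\boldsymbol\xi)$. We first extract the
factor $\eps$ by an exact identity, and then apply Lemma \ref{lem:cut}.
Constants $C$ may change from line to line.

\begin{lemma}\label{lem:identity}
For every $a$ there is a function $\Psi$ of the hidden past, with
$\sup|\Psi|\le C$ and $\var_m\Psi\le C\tau_m$, such that almost surely
\[
f_a(Z_{-\infty}^{-1})=
\eps\,\EE\big[\Psi(V_{-\infty}^{-1})\,\big|\,Z_{-\infty}^{-1}\big].
\]
\end{lemma}

\begin{proof}
Write a hidden past as $v=(x,y,\xi)$, and let $z$ be the observed past
that it determines. For $j\ge1$ put
\[
D_j(v)=p_X(a|x_{-\infty}^{-j}z_{-j+1}^{-1})
-p_X(a|x_{-\infty}^{-j-1}z_{-j}^{-1}).
\]
Then $|D_j|\le\beta_{j-1}$ and $\var_mD_j\le2\beta_m$, and $D_j=0$ unless
$\xi_{-j}=0$. By telescoping,
\begin{equation}\label{eq:tele}
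\PP(Z_0=a|V_{-\infty}^{-1}=v)-p_X(a|z)
=\eps\,[p_Y(a|y)-p_X(a|x)]+\sum_{j\ge1}D_j(v).
\end{equation}

Suppose that $v_{-j}=(c,c,1)$ for some $c$. For $b\in\A$, let $v^{j,b}$ be
obtained by replacing this symbol with $(b,c,0)$. This does not change
$z$, and every hidden past with $\xi_{-j}=0$ arises in this way exactly
once. Let $x^{j,b}$ be $x$ with $x_{-j}$ replaced by $b$. Given the hidden
past before time $-j$, the replacement multiplies the probability of the
last $j$ hidden symbols by $\frac\eps{1-\eps}Q_{j,b}(x)$, where
\[
Q_{j,b}(x)=\prod_{i=-j}^{-1}
\frac{p_X\big(x^{j,b}_i\,\big|\,(x^{j,b})_{-\infty}^{i-1}\big)}
{p_X\big(x_i\,\big|\,x_{-\infty}^{i-1}\big)}
\le\frac{e^{\|\beta\|}}{\alpha_X}.
\]
Define
\[
\Psi_j(v)=\mathbf 1\{x_{-j}=y_{-j},\ \xi_{-j}=1\}
\sum_{b\in\A}Q_{j,b}(x)D_j(v^{j,b}).
\]
Summing over the last $j$ hidden symbols, we obtain
$\EE[D_jG]=\frac\eps{1-\eps}\EE[\Psi_jG]$ for every bounded function $G$
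of the observed past. In view of (\ref{eq:tele}), the identity of the
lemma holds with
\[
\Psi(v)=p_Y(a|y)-p_X(a|x)+\frac1{1-\eps}\sum_{j\ge1}\Psi_j(v).
\]

We have $|\Psi_j|\le C\beta_{j-1}$. So $\Psi$ is bounded, and the terms
with $j>m/2$ contribute at most $C\tau_m$ to $\var_m\Psi$. For $j\le m/2$,
\[
\var_m\log Q_{j,b}\le2\sum_{i=-j}^{-1}\beta_{m+i}\le2\tau_m ,
\]
and hence $\var_m\Psi_j\le C(\beta_m+\beta_{j-1}\tau_m)$. Since
$m\beta_m/2\le\tau_m$, these terms also contribute at most $C\tau_m$. The
first two terms of $\Psi$ contribute at most $\beta_m\le\tau_m$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:compare}]
The function $f_a$ is continuous by Corollary \ref{cor:rates}, and the law
of $\mathbf Z$ has full support. It is therefore enough to bound $f_a$
almost everywhere on each cylinder. Lemma \ref{lem:identity} gives
$\sup|f_a|\le C\eps$. On the cylinder of a word $w$ of length $k$, it
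shows that $f_a/\eps$ is an average of the numbers $E^\omega\Psi$, with
$\varphi$ and $B_i$ as in the proof of Theorem \ref{th:main}. Lemma
\ref{lem:cut} now gives (\ref{eq:multi}).

For an admissible pair take $\beta_k=2L(k+1)^{-\gamma}$, and use $\alpha$
in place of $\alpha_X$ in the constants. Then
$\tau_m\le C(m+1)^{1-\gamma}$. Corollary \ref{cor:rates} gives
$t_k\le C(k+1)^{-\gamma}$ and the first bound in (\ref{eq:poly}). In
(\ref{eq:multi}), the terms with $m\ge k/2$ add up to at most
$C(k+1)^{1-\gamma}$, because $(t_k)$ is summable. The other terms are at
most $C(k+1)^{-\gamma}$ each. Thus $\var_kf_a\le C\eps(k+1)^{1-\gamma}$.
We also have $\var_kf_a\le t_{k+1}+\beta_k\le C(k+1)^{-\gamma}$. Since
$|O_Z(w)-O_X(w)|\le\max_a\var_{l(w)}f_a$, the second bound in
(\ref{eq:poly}) follows.
\end{proof}

\subsection{Proof of Theorem \ref{th:est}}

We keep $\beta_k=2L(k+1)^{-\gamma}$, so that $\|\beta\|=2L\zeta(\gamma)$.

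\begin{lemma}\label{lem:conc}
For every word $s$ of length $d+1$ and every $y>0$,
\[
\PP\big(|N_n(s)-(n-d)\mu_Z(s)|>y\big)\le
2\exp\Big\{-\frac{y^2}{2(n+1)(d+1)^2e^{2\|\beta\|}}\Big\}.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cut} with all the sets equal to $\B$. For $i\ge j$,
it shows that $\PP(Z_{i-d}^i=s|V_{-\infty}^j=\omega)$ varies with $\omega$
by at most $\sum_{m=0}^{\min\{d,i-j\}}t_{i-j-m}$. The sum of these bounds
over $i\ge j$ is at most $(d+1)e^{\|\beta\|}$. Consider the martingale
that starts at $\EE N_n(s)$ and continues with
$\EE[N_n(s)|V_{-\infty}^j]$, $0\le j\le n$. Its $n+1$ increments are
bounded by $(d+1)e^{\|\beta\|}$, and the Azuma--Hoeffding inequality
applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:est}]
Write $r=r_K(\eps)\le1$. We have $\mu_Z(s)\ge(\alpha/2)^{d+1}$ for
$l(s)=d+1$, and $n-d\ge(n+1)/2$. By Lemma \ref{lem:conc}, with probability
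at least $1-c_2e^{-c_3n}$, all the counts $N_n(s)$ are within a relative
error $r/12$ of their means. On this event, $\hat p_n$ differs from $p_Z$
by at most $r/4$ on words of length $d$.

By (\ref{eq:poly}) and the choice of $d$, we then have
$|\hat p_n(a|z_{-d}^{-1})-p_Z(a|z)|\le c_1r/2$ for every past $z$. Hence
$|\Delta_n(w)-O_Z(w)|\le c_1r$ for $l(w)<K$. The quantity $r_k(\eps)$ is
nonincreasing in $k$ and nondecreasing in $\eps$, so (\ref{eq:poly})
gives
\[
|\Delta_n(w)-O_X(w)|\le\delta_{l(w)}\qquad(l(w)<K).
\]
Both inclusions follow, because $\mathcal I_X$ is closed under taking
suffixes.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:depth}]
For $k<K$ we have
$2\delta_k\le4c_1\eps K(k+1)^{-\gamma}<c(k+1)^{-\gamma}$. The two outer
sets in Theorem \ref{th:est} therefore coincide, and the Borel--Cantelli
lemma applies.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

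Let $q$ be the law of $Y_0$, so that $q(0)\ge1/2$. For a constant
$\kappa\le1/20$ put $\theta=\kappa(k+1)^{-\gamma}$ and
\[
p_X(1|x)=\tfrac12+\theta\,(2x_{-k-1}-1)\,\mathbf 1\{x_{-k}^{-1}\ne0^k\}.
\]
Then $O_X(0^k)=0$. Any two values of this kernel have ratio at most
$e^{5\theta}$, and the kernel depends on $k+1$ symbols. So $\mathbf X$ has
rate $5\kappa(j+1)^{-\gamma}$, $j\ge0$.

Let $\mathbf X'$ be $\mathbf X$ contaminated at level $\eta=\eps/8$ by an
independent copy of $\mathbf Y$. Its transition probabilities are at least
$(1-\eta)(1/2-\theta)\ge1/3$. By Corollary \ref{cor:rates}(2), it has rate
$C\kappa(j+1)^{-\gamma}$, where $C$ depends only on $\gamma$. Fix
$\kappa=\kappa(L,\gamma)$ so small that both pairs are admissible.

Define $\eps'$ by $(1-\eta)(1-\eps')=1-\eps$, so that
$7\eps/8\le\eps'<\eps$. Since $\mathbf Y$ is i.i.d., successive
contaminations at levels $\eta$ and $\eps'$ amount to one contamination at
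level $\eps$. The two observed processes thus have the same law.

It remains to bound $O_{X'}(0^k)$ from below. Condition on
$\{(X')_{-k-1}^{-1}=b0^k\}$, and let $-k-1\le i\le-1$. Changing $X_i$
alters at most $k+2$ transition probabilities, by a total factor of at
most $e^{5\theta(k+2)}\le e^{10\kappa}\le2$. Hence, given also all the
other symbols of $\mathbf X$ before time $0$, the odds that $X_i\ne X'_i$
are within a factor $2$ of
\[
\frac{\eta\,q(X'_i)}{1-\eta+\eta\,q(X'_i)} .
\]
The conditional probability that $X_i\ne X_i'$ is therefore at most $1/4$,
and it is at least $\eta/5$ when $X'_i=0$.

The second fact shows that $X_{-k}^{-1}\ne0^k$ with conditional
probability at least $1-e^{-\eta k/5}$. Apply the first fact at $i=-k-1$.
The conditional mean of $(2X_{-k-1}-1)\mathbf 1\{X_{-k}^{-1}\ne0^k\}$ is
then at least $(1-e^{-\eta k/5})/2$ if $b=1$, and at most $0$ if $b=0$.
Consequently
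\[
O_{X'}(0^k)\ge p_{X'}(1|10^k)-p_{X'}(1|00^k)
\ge\frac{(1-\eta)\theta}2\big(1-e^{-\eps k/40}\big)\ge c_4r_k(\eps).
\]
This proves the theorem. \qed

\section{Comparisons}\label{sec:comp}

\paragraph{Contaminated samples}
The first bound in (\ref{eq:multi}) is, up to its constant, that of Garcia
and Moreira (2013). It goes back to Collet, Galves and Leonardi (2008),
who also use a telescoping argument; see Collet and Galves (2016) for more
general perturbations. What is added here is the decay in the depth.

The recovery theorems of Garcia and Moreira require $\eps$ to be smaller
than a multiple of a gap between transition probabilities. For an
admissible chain with an unbounded tree, truncated at level $K$, that gap
is at most $LK^{-\gamma}$. This restricts $K$ to $O(\eps^{-1/\gamma})$,
while Corollary \ref{cor:depth} allows $K$ of order $1/\eps$. Theorem
\ref{th:lower} concerns the whole admissible class with an unknown noise
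level. It does not exclude deeper recovery in smaller classes, or when the
noise is known exactly.

\paragraph{Rates for factors}
Verbitskiy (2011) proved that a symbolwise function of a non-null chain
with summable variations has a continuous kernel. For a potential with
variations $O(k^{-\gamma})$, the quantitative results are as follows.
\begin{center}
\begin{tabular}{lll}
 & Range & Bound for the factor\\ \hline
Chazottes and Ugalde (2011) & $\gamma>3$ &
$k^{-\gamma+2+\delta}$, any $\delta>0$\\
Redig and Wang (2010) & $\gamma>1$ & $k^{-\gamma+1}$\\
Corollaries \ref{cor:rates} and \ref{cor:gibbs} & $\gamma>1$ &
$k^{-\gamma}$
\end{tabular}
\end{center}
The result of Redig and Wang is formulated for tails of interactions and
two-sided conditional probabilities. For stretched exponential variations
of exponent $\gamma$, Chazottes and Ugalde obtain the exponent
$\gamma/(1+\gamma)$, whereas Corollary \ref{cor:rates}(3) keeps the
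original rate. The moment estimates of Kempton and Pollicott (2011) lose
one moment, and Corollary \ref{cor:rates}(1) loses none. Piraino (2019)
proved that the H\"older, Walters and Bowen classes are closed under
factors, also for subshifts with a mixing condition on the fibres. The
class of summable variations lies between the first two. To our knowledge,
its closure was not known.

\paragraph{Loss of continuity}
The sufficiency of Berbee's condition for continuity is due to Johansson,
\"Oberg and Pollicott (2016). Using a long-range Ising model, they also
found a four-symbol counterexample with variations $O(1/k)$. This shows
that the condition is optimal up to a multiplicative constant at that
scale. Theorem \ref{th:berbee} removes the constant, applies to every
monotone rate, and uses two symbols. For non-summable rates that satisfy
Berbee's condition, Theorem \ref{th:loss} and Corollary
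\ref{cor:rates}(4) give lower and upper estimates. We do not determine the
exact worst rate in that range.

\paragraph{Methods}
The sequence $(t_k)$ is the return probability of the house of cards chain
used by Bressaud, Fern\'andez and Galves (1999) for chains without
observations. Lemma \ref{lem:cut} shows that the same sequence controls
the chain under arbitrary symbolwise conditioning. Its closest precursor
is the absorption estimate of Berbee (1989), on which Johansson, \"Oberg
and Pollicott rely. The joint law (\ref{eq:joint}) is a random-cluster
representation in the manner of Edwards and Sokal (1988). Lemma
\ref{lem:dec} is an analogue, for potentials, of the decomposition of
kernels in Comets, Fern\'andez and Ferrari (2002). The reward for long
regular stretches in the proof of Theorem \ref{th:berbee} adapts an idea
of Hofbauer (1977).

\section*{References}
\small
\begin{description}
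\item Berbee, H. (1989). Uniqueness of Gibbs measures and absorption
probabilities. \emph{Ann. Probab.} 17, 1416--1431.
\item Bressaud, X., Fern\'andez, R. and Galves, A. (1999). Decay of
correlations for non-H\"olderian dynamics. A coupling approach.
\emph{Electron. J. Probab.} 4.
\item Chazottes, J.-R. and Ugalde, E. (2011). On the preservation of
Gibbsianness under symbol amalgamation. In \emph{Entropy of Hidden Markov
Processes and Connections to Dynamical Systems}, Cambridge University
Press. arXiv:0907.0528.
\item Chover, J., Ney, P. and Wainger, S. (1973). Functions of probability
measures. \emph{J. Analyse Math.} 26.
\item Collet, P. and Galves, A. (2016). Blurred stochastic chains.
arXiv:1611.00409.
\item Collet, P., Galves, A. and Leonardi, F. (2008). Random perturbations
of stochastic processes with unbounded variable length memory.
\emph{Electron. J. Probab.} 13. arXiv:0707.2796.
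\item Comets, F., Fern\'andez, R. and Ferrari, P. A. (2002). Processes
with long memory: regenerative construction and perfect simulation.
\emph{Ann. Appl. Probab.} 12, 921--943.
\item Edwards, R. G. and Sokal, A. D. (1988). Generalization of the
Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo
algorithm. \emph{Phys. Rev. D} 38.
\item Galves, A. and Leonardi, F. (2008). Exponential inequalities for
empirical unbounded context trees. arXiv:0710.5900.
\item Garcia, N. L. and Moreira, L. (2013). Stochastically perturbed
chains of variable memory. arXiv:1305.5747.
\item Hofbauer, F. (1977). Examples for the nonuniqueness of the
equilibrium state. \emph{Trans. Amer. Math. Soc.} 228.
\item Johansson, A., \"Oberg, A. and Pollicott, M. (2016). Phase
transitions in long-range Ising models and an optimal condition for
factors of $g$-measures. arXiv:1611.04547.
\item Kempton, T. and Pollicott, M. (2011). Factors of Gibbs measures for
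full shifts. In \emph{Entropy of Hidden Markov Processes and Connections
to Dynamical Systems}, Cambridge University Press.
\item Piraino, M. (2019). Single site factors of Gibbs measures.
arXiv:1905.03803.
\item Redig, F. and Wang, F. (2010). Transformations of one-dimensional
Gibbs measures with infinite range interaction. arXiv:1002.4796.
\item Rissanen, J. (1983). A universal data compression system.
\emph{IEEE Trans. Inform. Theory} 29.
\item Verbitskiy, E. (2011). On factors of $g$-measures. \emph{Indag.
Math.} 22.
\end{description}

\end{document}
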